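\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\Pos}{\textsc{Possible President}\xspace}
\newcommand{\Nec}{\textsc{Necessary President}\xspace}
\newcommand{\str}{\mathsf{str}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\sto}{\rightsquigarrow}

\title{Sharp Complexity Thresholds for Nominee Selection\\ in Schulze Voting with Few Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Schulze elections in which every party nominates one of its members. \Pos asks whether a given party has a member who wins for some nominations of the other parties, and \Nec asks whether it has a member who wins for all of them. Cechl\'arov\'a, Rothe, Schierreich, and Schlotter showed that both problems are intractable from three voters on. Their results leave open \Nec with parties of size two and an odd number of voters, as well as infinitely many numbers of voters when the parameter is the number of parties. We settle all these cases. In their model, where tied winners count as winners, \Nec with parties of size at most two is solvable in polynomial time for three voters and is coNP-complete for every fixed larger number of voters. Parameterized by the number of parties, both problems are fixed-parameter tractable for up to three voters, and are W[1]-hard and coW[1]-hard, respectively, for every fixed larger number. Our algorithms for \Nec rest on a threshold description of directed cuts in three-voter majority graphs. We also give the corresponding classification for the unique-winner model.
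\end{abstract}

\section{Introduction}

Computational social choice asks, among other things, how hard it is to influence an election by strategic decisions. One such decision is made before any vote is cast: each party has to choose which of its members will run. Faliszewski \emph{et al.}~\cite{FGLLM} modeled this choice by two problems. In both, we know the voters' preferences over all potential candidates. \Pos asks whether a distinguished party can win if the other parties nominate favorably, and \Nec asks whether it has a member who wins however they nominate.

The two problems were first analyzed for plurality~\cite{FGLLM}, and later for other scoring rules and for Condorcet-consistent rules by Cechl\'arov\'a \emph{et al.}~\cite{CLTHH}, Schlotter and Cechl\'arov\'a~\cite{SC}, and Cechl\'arov\'a and Schlotter~\cite{CS}. A recent paper~\cite{Nash} treats the related question of whether Nash-stable nominations exist. Small electorates have received particular attention in this literature, as they have for candidate control~\cite{CFNT} and winner determination~\cite{Bach}.

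We consider the widely used rule of Schulze~\cite{Schulze}. Rothe and Woitaschik~\cite{RW} proved that under this rule \Pos is NP-complete and \Nec is coNP-complete. The work closest to ours is that of Cechl\'arov\'a, Rothe, Schierreich, and Schlotter~\cite{CRSS}. Let $n$ be the number of voters, $\sigma$ an upper bound on the party size, and $k$ the number of parties. For fixed~$n$, and with tied winners counting as winners, they prove the following.
\begin{itemize}
\item Both problems are in P for $n=2$.
\item \Pos is NP-complete for $n\ge3$ and $\sigma=2$. \Nec is coNP-complete for even $n\ge4$ and $\sigma=2$, and for odd $n\ge3$ and $\sigma=3$.
\item With parameter $k$, \Pos is fixed-parameter tractable (FPT) for $n=3$ and W[1]-hard for even $n\ge8$. \Nec is coW[1]-hard for odd $n\ge7$.
\end{itemize}

\paragraph*{Our Contribution}
We determine the complexity for every fixed pair $(n,\sigma)$ and, with parameter $k$, for every fixed~$n$. The case $\sigma=1$ is just winner determination.

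\begin{theorem}\label{thm:main}
Consider Schulze voting in the nonunique-winner model with a fixed number $n$ of voters.
\begin{enumerate}
\item[(a)] For fixed $\sigma\ge2$, \Nec is in P if $n\le2$ or $(n,\sigma)=(3,2)$, and is coNP-complete otherwise.
\item[(b)] With unbounded party size and parameter $k$, both problems are FPT if $n\le3$. If $n\ge4$, then \Pos is W[1]-hard and \Nec is coW[1]-hard.
\end{enumerate}
\end{theorem}

The following table shows which cases are new.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Setting & New algorithm & New hardness result\\
\midrule
\Nec, $\sigma=2$ & in P for $n=3$ & all odd $n\ge5$\\
\Nec, parameter $k$ & FPT for $n=3$ & $n=5$ and all even $n\ge4$\\
\Pos, parameter $k$ & $3^k$ in place of $k^k$ for $n=3$ & $n=4,6$ and all odd $n\ge5$\\
\bottomrule
\end{tabular}
\end{center}
In particular, the parties of size three in the three-voter reduction of~\cite{CRSS} cannot be avoided unless $\mathrm P=\mathrm{NP}$. The reason is structural: every directed cut in a three-voter majority graph is determined by one threshold per vote (Lemma~\ref{lem:threshold}). On the hardness side, we encode an arbitrary binary constraint satisfaction problem in only four votes. The same tools settle the model in which the nominee has to be the sole winner.

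\begin{theorem}\label{thm:unique}
Consider Schulze voting in the unique-winner model with a fixed number $n$ of voters.
\begin{enumerate}
\item[(a)] If $n\le3$, both problems are in P.
\item[(b)] If $n\ge4$, then \Pos is NP-complete and \Nec is coNP-complete, even for $\sigma=2$.
\item[(c)] With unbounded party size and parameter $k$, \Pos is FPT for $n=4$ and W[1]-hard for $n\ge5$, and \Nec is coW[1]-hard for $n\ge4$.
\end{enumerate}
\end{theorem}

\section{Preliminaries}

\subsection{Schulze Voting}

We write $[d]=\{1,\dots,d\}$. An election consists of a set $C$ of $m$ candidates and a list of $n$ votes. Each vote is a linear order of $C$, written from best to worst. A set $D$ inside a vote stands for its members in a fixed order, and $\overleftarrow D$ stands for the reverse order.

A vote \emph{opposes} the pair $(c,d)$ if it ranks $d$ above $c$. If exactly $j<n/2$ votes oppose $(c,d)$, then $c$ \emph{beats} $d$, and the \emph{majority graph} has an arc $(c,d)$ of weight $n-2j$. The strength of a path is its smallest arc weight. We let $\str(c,d)$ be the largest strength of a path from $c$ to $d$, or $0$ if there is no such path. Candidate $p$ is a \emph{winner} if $\str(p,c)\ge\str(c,p)$ for all $c\ne p$.

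Schulze~\cite{Schulze} proved that the relation $\str(c,d)>\str(d,c)$ is transitive and that winners can be computed in polynomial time. The winners are the maximal elements of this finite partial order, so
\begin{equation}\label{eq:unique}
p\text{ is the unique winner}\iff \str(p,c)>\str(c,p)\text{ for all }c\ne p.
\end{equation}
Adding a vote together with its reverse does not change the weighted majority graph. Hence hardness for $n$ voters implies hardness for $n+2$ voters.

\subsection{Possible and Necessary President}

The input of both problems is an election, a partition of $C$ into $k$ parties, and a distinguished party~$P$. A \emph{nomination} is a set $N\subseteq C$ with exactly one member of each party. Whenever a nomination is under discussion, arcs, paths, strengths, and winners refer to the election restricted to it.

\Pos asks whether some $p\in P$ is a winner for some nomination containing~$p$. \Nec asks whether some $p\in P$ is a winner for every nomination containing~$p$. This is the \emph{nonunique-winner model}, which we use in Sections~\ref{sec:three} and~\ref{sec:four}. In the \emph{unique-winner model}, ``a winner'' is replaced by ``the unique winner.''

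The members of $P$ can be tested separately, so we assume $P=\{p\}$. For general $P$, our running times are multiplied by $|P|$. In both models the problems lie in NP and coNP, respectively, since a certificate needs at most one nomination per member of~$P$.

\subsection{Strong Arcs and Paths}

Let $n\ge3$. A pair opposed by at most one vote is a \emph{strong arc}. We write $c\sto d$ if there is a path of strong arcs from $c$ to $d$. In that case $\str(c,d)\ge n-2$, and otherwise $\str(c,d)\le\max\{n-4,0\}$. As unanimous preference is transitive, $\str(c,d)=n$ holds exactly if $c$ is unanimously preferred to~$d$.

\begin{lemma}\label{lem:strong}
Let $n\ge3$, let $N$ be a nomination, and let $p\in N$.
\begin{enumerate}
\item[(a)] If $c\sto p$ but not $p\sto c$ for some other nominee $c$, then $p$ is not a winner.
\item[(b)] If no nominee is unanimously preferred to $p$, then $p\sto c$ implies $\str(p,c)\ge\str(c,p)$.
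\item[(c)] If a strong arc enters $p$, then $p$ is not the unique winner.
\item[(d)] If no strong arc enters $p$, then $p\sto c$ implies $\str(p,c)>\str(c,p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) and (d), one of the two strengths is at least $n-2$ and the other is below $n-2$. In (b), every arc entering $p$ has weight at most $n-2$. In (c), let $(c,p)$ be strong. Then $p$ is not unanimously preferred to $c$, so $\str(p,c)\le n-2\le\str(c,p)$, and \eqref{eq:unique} applies.
\end{proof}

\subsection{Classical and Parameterized Complexity}

We refer to~\cite{Cygan} for parameterized complexity. A problem is coW[1]-hard if its complement is W[1]-hard. We reduce from \textsc{3-SAT} and from \textsc{Binary CSP}. An instance of the latter consists of a graph $\Gamma$ with $q$ edges and no isolated vertices, a domain $[d]$, and for each edge $e=\{x,y\}$ a nonempty set $K_e$ of maps $e\to[d]$. A solution is a map $V(\Gamma)\to[d]$ whose restriction to each edge $e$ lies in $K_e$. We may assume that every value in $[d]$ is used by some map. The problem is W[1]-hard with parameter $q$, because for complete $\Gamma$ it expresses \textsc{Multicolored Clique}~\cite{FHRV}.

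\section{Three Voters}\label{sec:three}

With three voters, the majority graph is a tournament and every arc is strong. The next lemma is essentially from~\cite[Section~4.1.2]{CRSS}.

\begin{lemma}\label{lem:three}
Let $n=3$ and let $N$ be a nomination. If some nominee is unanimously preferred to~$p$, then $p$ is not a winner. Otherwise, the following are equivalent:
\begin{enumerate}
\item[(i)] $p$ is not a winner;
\item[(ii)] some nominee is not reachable from $p$;
\item[(iii)] $N$ has a partition into sets $S\ni p$ and $T\neq\emptyset$ such that every $t\in T$ beats every $s\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $c$ is unanimously preferred to $p$, then $\str(c,p)=3>\str(p,c)$. Otherwise, Lemma~\ref{lem:strong}(b) shows that (i) implies (ii). Letting $S$ consist of $p$ and the nominees reachable from it shows that (ii) implies (iii). Finally, (iii) implies (i) by Lemma~\ref{lem:strong}(a).
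\end{proof}

\subsection{The Structure of Directed Cuts}

To defeat $p$, we must choose for each party both a nominee and a side of the cut. We now show that three numbers determine the sides.

Let $r_i(c)\in[m]$ be the rank of $c$ in vote $i$, counted so that the best candidate has rank~$m$. Given $\theta=(\theta_1,\theta_2,\theta_3)$, we call $c$ \emph{high} in vote $i$ if $r_i(c)>\theta_i$, and \emph{low} otherwise. A candidate is \emph{upper} if it is high in at least two votes, and \emph{lower} otherwise.

\begin{lemma}\label{lem:threshold}
Let $n=3$, and let $S,T\subseteq C$ be disjoint nonempty sets such that every $t\in T$ beats every $s\in S$. Then there is a $\theta\in\{0,\dots,m\}^3$ for which all members of $T$ are upper and all members of $S$ are lower.
\end{lemma}
\begin{proof}
Take vote indices modulo $3$. For $i\in[3]$ and real $x,y$, define
\[
\Phi_i(x,y)=\frac12+\frac{x+y}{5m}+\max_{t\in T}\,\min\{x-r_i(t),\;y-r_{i+1}(t)\}.
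\]
At the point $(r_i(t),r_{i+1}(t))$ with $t\in T$, the maximum is at least $0$. At the point $(r_i(s),r_{i+1}(s))$ with $s\in S$, it is at most $-1$, because each member of $T$ is above $s$ in at least one of any two votes. At all these points the middle term lies in $(0,2/5]$. Therefore
\begin{equation}\label{eq:sign}
\Phi_i(r_i(s),r_{i+1}(s))<0<\Phi_i(r_i(t),r_{i+1}(t))\qquad(s\in S,\ t\in T).
\end{equation}

With either argument fixed, $\Phi_i$ is continuous, strictly increasing, and unbounded in both directions as a function of the other argument. So its zero set is the graph of a strictly decreasing bijection $f_i\colon\mathbb R\to\mathbb R$, and such a bijection is continuous. The composition $f_3\circ f_2\circ f_1$ is continuous and decreasing, so it has a fixed point $\theta_1$. Put $\theta_2=f_1(\theta_1)$ and $\theta_3=f_2(\theta_2)$. Then $\Phi_i(\theta_i,\theta_{i+1})=0$ for all three~$i$.

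If $t\in T$ were low in votes $i$ and $i+1$, monotonicity would give $\Phi_i(r_i(t),r_{i+1}(t))\le0$. If $s\in S$ were high in both, it would give $\Phi_i(r_i(s),r_{i+1}(s))>0$. Both contradict \eqref{eq:sign}. Every pair of votes has the form $\{i,i+1\}$, so the members of $T$ are upper and those of $S$ are lower. Finally, rounding each $\theta_i$ down and truncating it to $[0,m]$ does not change which candidates are high.
\end{proof}

Call a nomination \emph{$\theta$-split} if $p$ is lower, some nominee is upper, and every upper nominee beats every lower nominee. Lemmas~\ref{lem:three} and~\ref{lem:threshold} give the following.

\begin{corollary}\label{cor:split}
For $n=3$, an instance of \Nec is a no-instance if and only if some candidate is unanimously preferred to $p$, or a $\theta$-split nomination exists for some $\theta\in\{0,\dots,m\}^3$.
\end{corollary}

\subsection{Necessary President}

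\begin{theorem}\label{thm:2sat}
For three voters and parties of size at most two, \Nec can be solved in $O(m^6)$ time.
\end{theorem}
\begin{proof}
We test the conditions of Corollary~\ref{cor:split}, the first of which is immediate. For the second, we try every $\theta$ for which $p$ is lower, and every upper candidate $t_0$. We introduce a variable $y_c$ for each candidate $c$, meaning that $c$ is nominated, and the following clauses:
\begin{itemize}
\item $(y_{t_0})$, and $(y_c)$ for each party $\{c\}$;
\item $(y_c\vee y_{c'})$ and $(\neg y_c\vee\neg y_{c'})$ for each party $\{c,c'\}$ of size two;
\item $(\neg y_s\vee\neg y_t)$ whenever a lower candidate $s$ beats an upper candidate $t$.
\end{itemize}
The satisfying assignments are exactly the $\theta$-split nominations containing $t_0$. There are $O(m^4)$ formulas, each of size $O(m^2)$, and \textsc{2-SAT} is solvable in linear time~\cite{APT}.
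\end{proof}

For large parties we need a second consequence of the thresholds. Fix $\theta$. The \emph{type} of a candidate is the set of votes in which it is high. A candidate $c$ is \emph{mixed} if its type has one or two elements. It then has an \emph{exceptional vote} $\varepsilon(c)$: the only vote in which it is low if $c$ is upper, and the only vote in which it is high if $c$ is lower. An upper candidate $t$ and a lower candidate $s$ form a \emph{critical pair} if both are mixed and $\varepsilon(t)\ne\varepsilon(s)$. All these notions depend only on types.

\begin{lemma}\label{lem:critical}
Let $t$ be upper and $s$ be lower. If they do not form a critical pair, then $t$ beats~$s$. If they do, then $t$ beats $s$ if and only if $t$ is above $s$ in vote $\varepsilon(t)$ or in vote $\varepsilon(s)$.
\end{lemma}
\begin{proof}
In any vote that is exceptional for neither of them, $t$ is high and $s$ is low, so $t$ is above~$s$. There is exactly one such vote if the pair is critical, and there are at least two otherwise.
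\end{proof}

Thus every comparison that matters takes place in the exceptional vote of one of the two candidates. This makes a greedy algorithm possible.

\begin{theorem}\label{thm:fpt}
For three voters, \Nec can be solved in $2^{O(k\log k)}m^5$ time.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:split}, it suffices to decide for each $\theta$ whether a $\theta$-split nomination exists. Define
\[
\cost(c)=\begin{cases}
-r_{\varepsilon(c)}(c)&\text{if $c$ is mixed and upper},\\
r_{\varepsilon(c)}(c)&\text{if $c$ is mixed and lower},\\
0&\text{otherwise.}
\end{cases}
\]

\medskip\noindent\textbf{Guessing a plan.}
A \emph{plan} consists of three linear orders of the parties and a type for each party, such that the type of $\{p\}$ is lower and the type of some party is upper. There are at most $8^k(k!)^3$ plans.

Write $c_Q$ for the nominee of party $Q$. Consider an upper party $Q$ and a lower party $R$ whose types form a critical pair, with exceptional votes $i$ and $j$, respectively. The plan imposes one \emph{requirement} on them:
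\begin{align*}
\cost(c_Q)&<-r_i(c_R)&&\text{if $Q$ precedes $R$ in the $i$th order of the plan},\\
\cost(c_R)&<r_j(c_Q)&&\text{otherwise.}
\end{align*}
For nominees of the prescribed types, the first inequality says that $c_Q$ is above $c_R$ in vote $i$, and the second says the same for vote $j$. A nomination \emph{follows} the plan if its nominees have the prescribed types and satisfy all requirements.

By Lemma~\ref{lem:critical}, a nomination that follows a plan is $\theta$-split. By the same lemma, a $\theta$-split nomination follows the plan given by the types of its nominees and by their order in the three votes. It remains to test whether some nomination follows a given plan.

\medskip\noindent\textbf{Testing a plan.}
Every requirement has the form $\cost(c_U)<\beta(c_W)$, where $U$ and $W$ are distinct parties and $\beta$ is a function fixed by the plan. For each party $Q$, initialize $D_Q$ as the set of its members of the prescribed type. Then repeat the following steps.
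\begin{enumerate}
\item If some $D_Q$ is empty, reject the plan.
\item For each $Q$, choose $c_Q\in D_Q$ of minimum cost. If all requirements hold, accept.
\item Otherwise, take a violated requirement $\cost(c_U)<\beta(c_W)$ and delete $c_W$ from $D_W$.
\end{enumerate}

\medskip\noindent\textbf{Correctness.}
Acceptance is clearly correct. In Step~3, every $c\in D_U$ satisfies $\cost(c)\ge\cost(c_U)\ge\beta(c_W)$. Hence no nomination that is drawn from the current sets and follows the plan contains $c_W$. By induction, every nomination following the plan is drawn from the current sets at all times, so rejection is correct too.

There are at most $m$ deletions, and each round takes $O(m+k^2)$ time. Multiplying by the number of plans and by the $(m+1)^3$ choices of $\theta$ gives the claimed bound.
\end{proof}

The deletion procedure is an instance of the method of Jeavons and Cooper~\cite{JC} for constraints that are closed under taking maxima or minima. What is specific to three voters is that the constraints can be brought into this form.

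\subsection{Possible President}

The algorithm of~\cite{CRSS} for three voters enumerates up to $k^k$ trees. The standard dynamic program for colorful trees, as used in color coding~\cite{AYZ}, avoids this. We include it because we need it again in Section~\ref{sec:unique}.

\begin{lemma}\label{lem:tree}
For any majority graph, we can decide in $O(3^km^2)$ time whether there is a nomination in which $p$ reaches all nominees. Consequently, \Pos with three voters can be solved in $O(3^km^2)$ time.
\end{lemma}
\begin{proof}
For a candidate $c$ and a set $\mathcal Q$ of parties, let $M(c,\mathcal Q)$ be true if one can choose one member of each party in $\mathcal Q$ so that $c$ is chosen and reaches all chosen candidates in the subgraph they induce. Then $M(c,\{Q\})$ holds exactly if $c\in Q$. For $|\mathcal Q|\ge2$, $M(c,\mathcal Q)$ holds exactly if there are an arc $(c,c')$ and a nonempty $\mathcal Q'\subsetneq\mathcal Q$ such that $M(c',\mathcal Q')$ and $M(c,\mathcal Q\setminus\mathcal Q')$ hold. Indeed, we can cut one arc at the root of a spanning out-tree, and conversely we can join two such trees. There are at most $3^k$ pairs $(\mathcal Q,\mathcal Q')$ and $m^2$ arcs.

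For three voters, delete all candidates unanimously preferred to $p$, and reject if a party becomes empty. By Lemma~\ref{lem:three}, what remains is the reachability problem just solved.
\end{proof}

\section{Four or More Voters}\label{sec:four}

Each construction in this section has five votes, and the first four of them give the construction for $n=4$. As in~\cite{CRSS}, a violated constraint opens a path in the majority graph. We encode constraints by pairs of lists that consist of the same blocks in opposite orders, a standard device (see~\cite{Bach,CRSS}). Both constructions use a set $H=\{h_1,h_2,h_3,h_4\}$ of \emph{hubs}, each of which forms a party on its own.

\subsection{Intractability for Small Parties}

\begin{theorem}\label{thm:conp}
For every fixed $n\ge4$, \Nec is coNP-complete for parties of size at most two.
\end{theorem}
\begin{proof}
It suffices to treat $n\in\{4,5\}$. We reduce \textsc{3-SAT} to the complement of the problem. The clause gadget is the one used for four voters in~\cite[Section~4.2.1]{CRSS}; we place it in a profile that admits a fifth vote.

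\medskip\noindent\textbf{Construction.}
Let $\varphi$ have clauses $\ell_j^1\vee\ell_j^2\vee\ell_j^3$. Besides the distinguished candidate $p$ and the hubs, there are three sets of candidates.
\begin{itemize}
\item The set $X$ of all literals, with a party $\{x,\bar x\}$ for each variable.
\item The set $O$ of \emph{occurrences}, with parties $\{o_j^1\}$ and $\{o_j^2,o_j^3\}$ for each clause $j$.
\item The set $Z$ of \emph{selectors}, with a party $\{z_j^1,z_j^2\}$ for each clause $j$.
\end{itemize}
Define $\lambda\colon O\to X$ by letting $\lambda(o_j^i)$ be the negation of $\ell_j^i$. Define $\mu\colon O\to Z$ by $\mu(o_j^1)=z_j^1$ and $\mu(o_j^2)=\mu(o_j^3)=z_j^2$. A \emph{chain} is a triple $\{\lambda(o),o,\mu(o)\}$.

Let $L_1$ be a concatenation of the blocks $x\ \lambda^{-1}(x)$ over $x\in X$, and let $L_2$ concatenate the blocks $x\ \overleftarrow{\lambda^{-1}(x)}$ in the opposite order. Likewise, let $L_3$ be a concatenation of the blocks $\mu^{-1}(z)\ z$ over $z\in Z$, and let $L_4$ concatenate the blocks $\overleftarrow{\mu^{-1}(z)}\ z$ in the opposite order. Then $L_1$ and $L_2$ agree exactly on the pairs $(\lambda(o),o)$, and $L_3$ and $L_4$ agree exactly on the pairs $(o,\mu(o))$. The votes are
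\begin{align*}
v_1\colon&\quad Z\ h_1\ h_2\ h_3\ h_4\ p\ L_1;\\
v_2\colon&\quad p\ h_2\ h_3\ h_4\ L_2\ \overleftarrow Z\ h_1;\\
v_3\colon&\quad h_1\ h_2\ h_3\ h_4\ X\ L_3\ p;\\
v_4\colon&\quad h_3\ h_4\ L_4\ h_1\ h_2\ p\ X;\\
v_5\colon&\quad h_4\ p\ X\ O\ Z\ h_1\ h_2\ h_3.
\end{align*}
Table~\ref{tab:sat} lists the comparisons we need. Its right half uses only the first four votes, so the table is valid for both values of~$n$.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll@{\qquad}ll}
\toprule
Strong arc & All opposing votes & Not strong & Two opposing votes\\
\midrule
$(p,x)$ & $v_3$ & $(p,o)$, $(p,z)$, $(p,h)$ & $v_3$, $v_4$\\
$(\lambda(o),o)$ & $v_4$ & $(x,o)$, $x\ne\lambda(o)$ & $v_4$, one of $v_1,v_2$\\
$(o,\mu(o))$ & $v_1$ & $(o,z)$, $z\ne\mu(o)$ & $v_1$, one of $v_3,v_4$\\
$(z,h_1)$ & $v_3$ & $(x,z)$ & $v_1$, $v_4$\\
$(h_1,h_2)$, $(h_4,p)$ & $v_2$ & $(x,h)$, $(o,h)$ & $v_1$, $v_3$\\
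$(h_2,h_3)$ & $v_4$ & $(z,o)$ & $v_2$, one of $v_3,v_4$\\
$(h_3,h_4)$ & $v_5$ & $(o,o')$, $(z,z')$ & one of $v_1,v_2$, one of $v_3,v_4$\\
$(h_4,z)$ & $v_1$ & &\\
$(h_4,x)$, $(h_4,o)$ & none & &\\
\bottomrule
\end{tabular}
\caption{Comparisons for Theorem~\ref{thm:conp}, where $x\in X$, $o,o'\in O$, $z,z'\in Z$, and $h\in H$.}\label{tab:sat}
\end{table}

\medskip\noindent\textbf{Correctness.}
Regard the nominated literals as true. In any nomination, each clause $j$ has exactly one index $i$ such that both $o_j^i$ and $\mu(o_j^i)$ are nominated, and the parties of clause $j$ can realize each of the three indices. The chain through this $o_j^i$ is nominated exactly if $\ell_j^i$ is false. Hence a nomination without a chain exists if and only if $\varphi$ is satisfiable.

If a nomination contains a chain, then
$(p,\lambda(o),o,\mu(o),h_1,h_2,h_3,h_4)$
is a strong path, and $h_4$ has strong arcs to all nominees in $X\cup O\cup Z$. So $p\sto c$ for all other nominees $c$. As $p$ is first in $v_2$, it is a winner by Lemma~\ref{lem:strong}(b).

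Conversely, consider a strong path from $p$ to a hub. By Table~\ref{tab:sat}, its first hub is preceded by a selector $z$, which is preceded by an occurrence $o$ with $\mu(o)=z$, which is preceded by $\lambda(o)$. Thus $p\sto h_4$ fails in a nomination without a chain. Since $(h_4,p)$ is strong, $p$ is then not a winner by Lemma~\ref{lem:strong}(a). So $p$ wins for every nomination if and only if $\varphi$ is unsatisfiable.
\end{proof}

\subsection{Parameterized Hardness for Few Parties}

We first encode \textsc{Binary CSP} in two pairs of lists. Let $A,B_1,B_2$ be disjoint sets, each a union of parties, and let $B=B_1\cup B_2$. Let $L_1,L_2$ be linear orders of $A\cup B_1$, and let $L_3,L_4$ be linear orders of $A\cup B_2$. A pair $(a,b)\in A\times B$ is a \emph{conflict} if $a$ precedes $b$ in both of the lists that contain~$b$.

\begin{lemma}\label{lem:lists}
Given a \textsc{Binary CSP} instance with $q$ edges, we can construct such sets and lists in polynomial time, with $7q$ parties in total, so that the instance has a solution if and only if some nomination contains no conflict.
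\end{lemma}
\begin{proof}
\textbf{Construction.}
For each edge $e$, the set $K_e$ is a party. For each edge $e$ and each endpoint $x\in e$, we create three more parties $W_{e,x}$, $Z^1_{e,x}$, and $Z^2_{e,x}$. Each of these three has one member of each \emph{value} in $[d]$. Let $A$ be the union of all $K_e$ and $W_{e,x}$, and let $B_i$ be the union of all $Z^i_{e,x}$. For each vertex $x$, fix a cyclic permutation $\pi_x$ of the edges at $x$, and write $W'_{e,x}=W_{\pi_x(e),x}$.

For a party $Q\subseteq A$, let $[Q,Z^i_{e,x}]^\uparrow$ list the members of the two parties by nondecreasing value, and let $[Q,Z^i_{e,x}]^\downarrow$ list them by nonincreasing value. Here the value of $\kappa\in K_e$ is taken to be $\kappa(x)$. Among candidates of equal value, the member of $Z^i_{e,x}$ comes first. Thus $a\in Q$ precedes $z\in Z^i_{e,x}$ in the first list exactly if its value is strictly smaller, and in the second list exactly if its value is strictly larger.

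For each edge $e=\{x,y\}$, with its endpoints in a fixed order, define the blocks
\begin{align*}
L_1^e\colon&\quad W_{e,x}\ \ [K_e,Z^1_{e,x}]^\downarrow\ \ [W_{e,y},Z^1_{e,y}]^\uparrow;\\
L_2^e\colon&\quad W_{e,y}\ \ [K_e,Z^1_{e,y}]^\downarrow\ \ [W_{e,x},Z^1_{e,x}]^\uparrow;\\
L_3^e\colon&\quad W'_{e,x}\ \ [K_e,Z^2_{e,x}]^\uparrow\ \ [W'_{e,y},Z^2_{e,y}]^\downarrow;\\
L_4^e\colon&\quad W'_{e,y}\ \ [K_e,Z^2_{e,y}]^\uparrow\ \ [W'_{e,x},Z^2_{e,x}]^\downarrow.
\end{align*}
The list $L_i$ concatenates the blocks $L_i^e$, in a fixed order of the edges for $i\in\{1,3\}$ and in the opposite order for $i\in\{2,4\}$. Since each $\pi_x$ is a permutation, every member of $A$ occurs exactly once in each list.

\medskip\noindent\textbf{Correctness.}
Candidates from different blocks are ordered oppositely by $L_1$ and $L_2$, and likewise by $L_3$ and $L_4$. So conflicts arise only within blocks. Consider $z\in Z^1_{e,x}$, where $e=\{x,y\}$.
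\begin{itemize}
\item A member of $W_{e,y}$ follows $z$ in $L_1$.
\item A member of $W_{e,x}$ precedes $z$ in $L_1$. It precedes $z$ in $L_2$ exactly if its value is smaller.
\item A member $\kappa$ of $K_e$ precedes $z$ in $L_2$. It precedes $z$ in $L_1$ exactly if $\kappa(x)$ exceeds the value of $z$.
\end{itemize}
The endpoint $y$ is symmetric. The same analysis applies to $L_3$ and $L_4$, with $W'$ in place of $W$ and all inequalities reversed. Let $\kappa_e$ be the nominee of $K_e$, and let $w_{e,x}$ and $z^i_{e,x}$ be the values nominated by $W_{e,x}$ and $Z^i_{e,x}$. We conclude that the nomination contains no conflict if and only if
\begin{equation}\label{eq:ineq}
\kappa_e(x)\le z^1_{e,x}\le w_{e,x}
\quad\text{and}\quad
w_{\pi_x(e),x}\le z^2_{e,x}\le\kappa_e(x)
\qquad\text{for all $e$ and $x\in e$.}
\end{equation}
Given a solution $\alpha$, nominate its restrictions $\kappa_e=\alpha|_e$ and the values $w_{e,x}=z^i_{e,x}=\alpha(x)$. This satisfies \eqref{eq:ineq}. Conversely, \eqref{eq:ineq} gives $\kappa_{\pi_x(e)}(x)\le w_{\pi_x(e),x}\le\kappa_e(x)$. Since $\pi_x$ is cyclic, $\kappa_e(x)$ is the same for all edges $e$ at $x$, and these common values form a solution.
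\end{proof}

\begin{theorem}\label{thm:w1}
For every fixed $n\ge4$, \Pos is W[1]-hard and \Nec is coW[1]-hard with parameter~$k$.
\end{theorem}
\begin{proof}
Again it suffices to treat $n\in\{4,5\}$.

\medskip\noindent\textbf{Construction.}
Add the hubs and a party $\{s\}$ to the parties of Lemma~\ref{lem:lists}, so that $k=7q+5$. Consider the votes
\begin{align*}
u_1\colon&\quad B_2\ h_1\ h_2\ h_3\ h_4\ s\ L_1;\\
u_2\colon&\quad s\ h_2\ h_3\ h_4\ L_2\ B_2\ h_1;\\
u_3\colon&\quad B_1\ s\ h_1\ h_2\ h_3\ h_4\ L_3;
&u_3'\colon&\quad B_1\ h_1\ h_2\ h_3\ h_4\ s\ L_3;\\
u_4\colon&\quad h_3\ h_4\ L_4\ B_1\ h_1\ h_2\ s;\\
u_5\colon&\quad h_4\ s\ A\ B\ h_1\ h_2\ h_3.
\end{align*}
Election $\mathcal E$ has votes $u_1,\dots,u_n$, and $\mathcal E'$ is obtained from it by replacing $u_3$ with $u_3'$. Table~\ref{tab:csp} holds for both elections, with $u_3$ read as $u_3'$ in $\mathcal E'$.

\begin{table}[ht]
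\centering\small
\begin{tabular}{ll@{\qquad}ll}
\toprule
Strong arc & All opposing votes & Not strong & Two opposing votes\\
\midrule
conflict $(a,b_1)$ & $u_3$ & other $(a,b_1)$ & $u_3$, one of $u_1,u_2$\\
conflict $(a,b_2)$ & $u_1$ & other $(a,b_2)$ & $u_1$, one of $u_3,u_4$\\
$(b_1,h_1)$, $(h_4,b_2)$ & $u_1$ & $(a,h)$ & $u_1$, $u_3$\\
$(b_2,h_1)$, $(h_4,b_1)$ & $u_3$ & $(s,b_1)$ & $u_3$, $u_4$\\
$(h_1,h_2)$ & $u_2$ & $(s,b_2)$, $(s,h)$ & $u_1$, $u_4$\\
$(h_2,h_3)$, $(s,a)$ & $u_4$ & $(a,s)$, $(b_1,s)$ & $u_1$, $u_2$\\
$(h_3,h_4)$ & $u_5$ & $(b_2,s)$ & $u_2$, $u_3$\\
$(h_4,a)$ & none & &\\
\bottomrule
\end{tabular}
\caption{Comparisons for Theorem~\ref{thm:w1}, where $a\in A$, $b_i\in B_i$, and $h\in H$.}\label{tab:csp}
\end{table}

\medskip\noindent\textbf{Correctness.}
We use the following facts.

\begin{claim}\label{clm:facts}
For every nomination, the following hold.
\begin{enumerate}
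\item[(i)] In both elections, each nominee in $B\cup H$ has a strong path to every other nominee in $A\cup B\cup H$.
\item[(ii)] In both elections, if the nomination contains a conflict, then $s\sto c$ for all other nominees~$c$. Otherwise, $s$ has no strong path to a hub.
\item[(iii)] In $\mathcal E$, no strong arc enters $s$, but $(h_4,s)$ is an arc if $n=5$. In $\mathcal E'$, the arc $(h_4,s)$ is strong.
\end{enumerate}
\end{claim}
\begin{proof}
For (i), each nominee $b\in B$ lies on the strong cycle $(b,h_1,h_2,h_3,h_4,b)$, and $h_4$ has a strong arc to every nominee in $A$. For (ii), $s$ has a strong arc to every nominee in $A$, and the strong arcs from $A\cup\{s\}$ to $B\cup H$ are exactly the conflicts. Now apply (i). For (iii), the table excludes strong arcs from $A\cup B$ to $s$. In $\mathcal E$, both $u_2$ and $u_3$ oppose $(h,s)$ for each hub $h$, and no other vote opposes $(h_4,s)$. In $\mathcal E'$, only $u_2$ opposes $(h_4,s)$.
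\end{proof}

For \Pos, take $\mathcal E$ with distinguished party $\{h_3\}$. If a nomination contains a conflict, then $s\sto h_3$ while no strong arc enters $s$, so $h_3$ is not a winner. Suppose it contains no conflict. As $h_3$ is first in $u_4$, Claim~\ref{clm:facts}(i) and Lemma~\ref{lem:strong}(b) give $\str(h_3,c)\ge\str(c,h_3)$ for all other nominees $c\ne s$. Moreover,
\[
\str(s,h_3)\le n-4\le\str(h_3,s).
\]
The first inequality follows from (ii). The second is trivial for $n=4$, and the path $(h_3,h_4,s)$ gives it for $n=5$. Thus $h_3$ is a winner exactly for the nominations without a conflict.

For \Nec, take $\mathcal E'$ with distinguished party $\{s\}$. If a nomination contains a conflict, then $s$, which is first in $u_2$, is a winner by (ii) and Lemma~\ref{lem:strong}(b). Otherwise $h_4\sto s$ holds and $s\sto h_4$ fails, so $s$ is not a winner.

By Lemma~\ref{lem:lists}, these are parameterized reductions from \textsc{Binary CSP} to \Pos and to the complement of \Nec.
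\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $n=1$ is trivial, and $n=2$ is solved in~\cite[Section~3]{CRSS}. Part~(a) follows from Theorems~\ref{thm:2sat} and~\ref{thm:conp}, together with the coNP-completeness for $n=3$ and $\sigma=3$ from~\cite[Section~4.2.1]{CRSS}. Part~(b) follows from Theorem~\ref{thm:fpt}, Lemma~\ref{lem:tree}, and Theorem~\ref{thm:w1}.
\end{proof}

\section{The Unique-Winner Model}\label{sec:unique}

All problems in this section are taken in the unique-winner model. The three lemmas below together prove Theorem~\ref{thm:unique}.

\subsection{Tractable Cases}

\begin{lemma}
Both problems are in P for $n\le3$. For $n=4$, \Pos can be solved in $O(3^km^2)$ time.
\end{lemma}
\begin{proof}
A nominee that beats all other nominees is the unique winner. For $n\le3$ the converse also holds. For $n=3$, this follows from Lemma~\ref{lem:strong}(c). For $n\le2$, all arcs are unanimous, so $\str(p,c)>0$ implies that $p$ beats $c$, and \eqref{eq:unique} applies. Thus \Pos asks whether $p$ beats some member of every other party, and \Nec asks whether $p$ beats all other candidates.

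For $n=4$, all arcs are strong. By \eqref{eq:unique} and Lemma~\ref{lem:strong}(c,d), $p$ is the unique winner exactly if no nominee beats $p$ and $p$ reaches all nominees. So we delete all candidates that beat $p$, reject if a party becomes empty, and apply Lemma~\ref{lem:tree}.
\end{proof}

\subsection{Intractability for Small Parties}

\begin{lemma}
For every fixed $n\ge4$ and $\sigma=2$, \Nec is coNP-hard and \Pos is NP-hard.
\end{lemma}
\begin{proof}
Let $n\in\{4,5\}$. We modify the construction of Theorem~\ref{thm:conp}. Let $v_1'$ be $v_1$ with $p$ moved to the top. Replacing $v_1$ with $v_1'$ changes only one entry of Table~\ref{tab:sat}: the pair $(h_4,p)$ is now opposed by exactly $v_1'$ and $v_2$.

\medskip\noindent\textbf{Necessary President.}
Use $v_1'$ in place of $v_1$. As $p$ is first in two votes, no strong arc enters it. If a nomination contains a chain, then $p$ has strong paths to all other nominees and is the unique winner by Lemma~\ref{lem:strong}(d). Otherwise $\str(p,h_4)\le n-4\le\str(h_4,p)$, so $p$ is not the unique winner. Hence we have a yes-instance exactly if $\varphi$ is unsatisfiable.

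\medskip\noindent\textbf{Possible President.}
Keep $p$ and the literal parties, omit the hubs, and redefine $O$ and $Z$ as follows. Each clause $j$ has a party $\{z_j\}\subseteq Z$ and, for each $i\in[3]$, a party $\{o_j^i,\bar o_j^i\}\subseteq O$. Let $\lambda(o_j^i)=\ell_j^i$, and let $\lambda(\bar o_j^i)$ be the negation of $\ell_j^i$. Let $\mu(o_j^i)=z_j$. We leave $\mu(\bar o_j^i)$ undefined, and $\bar o_j^i$ forms a block of its own in $L_3$ and $L_4$. The lists and votes are otherwise defined as before. For $n=4$ use $v_1',v_2,v_3,v_4$, and for $n=5$ use $v_1,\dots,v_5$.

All entries of Table~\ref{tab:sat} that do not involve hubs remain valid, and no pair $(\bar o_j^i,z)$ with $z\in Z$ is strong. For both values of $n$, candidate $p$ is first in two votes, so no strong arc enters it.

Given a satisfying assignment, nominate the true literals and, from each party in $O$, the member $o$ for which $\lambda(o)$ is true. Then $p$ has strong paths to all nominees in $X\cup O$ and, through a true literal of clause $j$, to each $z_j$. So $p$ is the unique winner.

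Conversely, let $p$ be the unique winner. We have $\str(z_j,p)\ge n-4$ for each $j$, since for $n=5$ the votes $v_1,v_3,v_4$ rank $z_j$ above $p$. By \eqref{eq:unique}, $p\sto z_j$. By Table~\ref{tab:sat}, a strong path from $p$ to $z_j$ ends in $(\ell_j^i,o_j^i,z_j)$ for some $i$. Hence the nominated literals satisfy every clause.
\end{proof}

\subsection{Parameterized Hardness for Few Parties}

\begin{lemma}
With parameter $k$, \Nec is coW[1]-hard for every fixed $n\ge4$, and \Pos is W[1]-hard for every fixed $n\ge5$.
\end{lemma}
\begin{proof}
We use the notation of Theorem~\ref{thm:w1}. For \Nec and $n\in\{4,5\}$, take $\mathcal E$ with distinguished party $\{s\}$. If a nomination contains a conflict, then $s$ is the unique winner by Claim~\ref{clm:facts}(ii,iii) and Lemma~\ref{lem:strong}(d). Otherwise, $h_3$ is a winner, as shown above. Lemma~\ref{lem:lists} gives the result.

\medskip\noindent\textbf{Construction for Possible President.}
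It suffices to treat $n\in\{5,6\}$. Define the votes
\[
w\colon\quad h_4\ B\ h_1\ h_2\ h_3\ s\ A;
\qquad\qquad
w'\colon\quad s\ A\ h_4\ B\ h_1\ h_2\ h_3.
\]
For $n=5$, use $u_1,u_2,u_3,u_4,w$ and delete the hub $h_3$. For $n=6$, use $u_1,u_2,u_3',u_4,w,w'$. The distinguished party is $\{h_4\}$. In both elections, a pair is an arc exactly if at most two votes oppose it, and every arc has weight at least $n-4>0$.

\medskip\noindent\textbf{Correctness.}
Combining the entries of Table~\ref{tab:csp} for the first four votes with $w$ and $w'$ gives the following facts.
\begin{enumerate}
\item No strong arc enters $h_4$. For $n=5$, it is first in $u_4$ and in $w$. For $n=6$, a pair $(c,h_4)$ is opposed by $w$, and also by $w'$ if $c\in B\cup H$ and by $u_4$ if $c\in A\cup\{s\}$.
\item No strong arc enters $s$. For $n=5$, two of $u_1,u_2,u_3$ oppose each pair $(c,s)$, as before. For $n=6$, candidate $s$ is first in $u_2$ and in $w'$.
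\item For $b\in B$, the arcs $(h_4,b)$, $(b,h_1)$, $(h_1,h_2)$, and, if $n=6$, $(h_2,h_3)$ are strong, since neither $w$ nor $w'$ opposes them.
\item Every nominee in $B$ has a path to $h_4$. Indeed, for $n=5$ only $u_4$ and $w$ oppose $(h_2,h_4)$, and for $n=6$ only $w$ and $w'$ oppose $(h_3,h_4)$.
\item The pair $(h_4,s)$ is an arc, as only $u_2,u_3$ oppose it for $n=5$, and only $u_2,w'$ for $n=6$. Each pair $(s,a)$ with $a\in A$ is an arc, as only $u_4$ opposes it.
\item The arcs from $A\cup\{s\}$ to $B\cup H$ are exactly the conflicts. Every pair in this direction is opposed by $w$ and not by $w'$. Among the first four votes, exactly one opposes it if it is a conflict, and at least two do otherwise.
\end{enumerate}
By Facts~1 and~3, $\str(h_4,c)>\str(c,h_4)$ for all other nominees $c\in B\cup H$. If the nomination contains no conflict, then Facts~5 and~6 give $\str(h_4,c)>0=\str(c,h_4)$ for all nominees $c\in A\cup\{s\}$, so $h_4$ is the unique winner. If it contains a conflict, then Facts~4--6 give a path from $s$ to $h_4$. With Fact~2 we obtain $\str(s,h_4)\ge n-4\ge\str(h_4,s)$, so $h_4$ is not the unique winner. Lemma~\ref{lem:lists} completes the proof.
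\end{proof}

\section{Conclusions and Future Research}

Together with the results of Cechl\'arov\'a, Rothe, Schierreich, and Schlotter~\cite{CRSS}, our theorems classify \Pos and \Nec under Schulze voting for every fixed number of voters. The classification covers every fixed bound on the party size, the parameterization by the number of parties, and both winner models. With tied winners allowed, fixed-parameter tractability ends after three voters for both problems, unless $\mathrm{FPT}=\mathrm{W[1]}$.

We do not know whether \Nec with three voters can be solved in $2^{O(k)}m^{O(1)}$ time, as \Pos can. Since Lemma~\ref{lem:threshold} concerns only the majority relation, it may also be useful for three-voter problems under other Condorcet-consistent rules.

\begin{thebibliography}{99}\small
\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{Journal of the ACM}, 42(4):844--856, 1995.

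\bibitem{APT} B.~Aspvall, M.~F. Plass, and R.~E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. \emph{Information Processing Letters}, 8(3):121--123, 1979.

\bibitem{Bach} G.~Bachmeier, F.~Brandt, C.~Geist, P.~Harrenstein, K.~Kardel, D.~Peters, and H.~G. Seedig. $k$-Majority digraphs and the hardness of voting with a constant number of voters. arXiv:1704.06304.

\bibitem{CLTHH} K.~Cechl\'arov\'a, J.~Lesca, D.~Trellov\'a, M.~Han\v{c}ov\'a, and J.~Han\v{c}. Hardness of candidate nomination. \emph{Autonomous Agents and Multi-Agent Systems}, 37, 2023.

\bibitem{CRSS} K.~Cechl\'arov\'a, J.~Rothe, \v{S}.~Schierreich, and I.~Schlotter. Navigating the complexity landscape of nominee selection in Schulze voting. arXiv:2604.11933.

\bibitem{Nash} K.~Cechl\'arov\'a, J.~Rothe, \v{S}.~Schierreich, I.~Schlotter, and J.~Woitaschik. Complexity of Nash-stable nominations in elections with parties. arXiv:2612.48522.

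\bibitem{CS} K.~Cechl\'arov\'a and I.~Schlotter. Necessary President in elections with parties. In \emph{Proc.\ AAMAS}, 2026. arXiv:2602.10601.

\bibitem{CFNT} J.~Chen, P.~Faliszewski, R.~Niedermeier, and N.~Talmon. Elections with few voters: Candidate control can be easy. \emph{Journal of Artificial Intelligence Research}, 60:937--1002, 2017.

\bibitem{Cygan} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{FGLLM} P.~Faliszewski, L.~Gourv\`es, J.~Lang, J.~Lesca, and J.~Monnot. How hard is it for a party to nominate an election winner? In \emph{Proc.\ IJCAI}, 2016.

\bibitem{FHRV} M.~R. Fellows, D.~Hermelin, F.~Rosamond, and S.~Vialette. On the parameterized complexity of multiple-interval graph problems. \emph{Theoretical Computer Science}, 410(1):53--61, 2009.

\bibitem{JC} P.~G. Jeavons and M.~C. Cooper. Tractable constraints on ordered domains. \emph{Artificial Intelligence}, 79(2):327--339, 1995.

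\bibitem{RW} J.~Rothe and J.~Woitaschik. Paper on the Possible and Necessary President problems in Schulze voting, cited here as reported in~\cite{CRSS} (reference~29 there).

\bibitem{SC} I.~Schlotter and K.~Cechl\'arov\'a. Candidate nomination for Condorcet-consistent voting rules. arXiv:2502.03197.

\bibitem{Schulze} M.~Schulze. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. \emph{Social Choice and Welfare}, 36(2):267--303, 2011.
\end{thebibliography}

\end{document}
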